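# STABILITY OF QUADRATIC TERMINATION FOR VARIABLE METRIC METHODS WITH INEXACT LINE SEARCHES AND INEXACT GRADIENT CHANGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a quadratic, Nazareth's modified variable metric method agrees with the three-term-recurrence (TTR) method. We ask what survives when the gradient changes only approximate those of a quadratic with Hessian $A>0$. Any $k$ steps with positive curvature are shown to correspond exactly to $k$ steps of the TTR method on a quadratic in $n+k$ variables. It follows that if the initial matrix is at least $\frac12A^{-1}$, then relative errors $\epsilon\le 1/n$ in the energy norm leave a relative residual $O(n\epsilon)$ at the predicted minimizer after $n$ steps, whatever the step lengths and the conditioning. If $\frac12$ is replaced by a smaller constant, the worst-case amplification of small errors becomes exponential in $n$. The bound also fails for the TTR method itself when $n\ge4$, and for its limited memory BFGS implementation with $1\le m\le n-3$ stored pairs.

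## 1. Introduction

Let a function of $x\in R^n$ be minimized with updates from the $\beta$-class of Broyden, 1970. For a step $\delta x_k$ and a gradient change $\delta g_k$, put $\rho_k=1/\delta g_k^T\delta x_k$ and $M_k=I-\rho_k\delta x_k\delta g_k^T$. The updates are

$$H_{k+1}=H_{k+1}^{BFGS}+\beta_kw_kw_k^T, \tag{1.1a}$$

$$H_{k+1}^{BFGS}=M_kH_kM_k^T+\rho_k\delta x_k\delta x_k^T,\qquad w_k=M_kH_k\delta g_k. \tag{1.1b}$$

Starting from $x_1$, with gradient $g_1\neq0$ and matrix $H_1>0$, Nazareth, 1982, takes arbitrary nonzero steps along

$$d_1=-H_1g_1,\qquad d_{k+1}=-w_k. \tag{1.2}$$

We call this the *modified method*. He shows that its iterates and BFGS matrices do not depend on the $\beta_k$, which frees the theorems of Dixon, 1972, and Powell, 1972, from exact line searches. He also shows that on a quadratic its directions are those of the TTR method (Nazareth, 1977),

$$d_{k+1}=-(I-\rho_{k-1}\delta x_{k-1}\delta g_{k-1}^T-\rho_k\delta x_k\delta g_k^T)H_1\delta g_k, \tag{1.3}$$

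where the term of index $0$ is omitted. He then proposes implementing the TTR method with a limited memory BFGS matrix in (1.2).

The first of his theorems is indifferent to where the $\delta g_k$ come from. The second needs $\delta g_k=A\delta x_k$ exactly. Suppose that this relation holds only approximately, because the function is not quadratic or the gradient changes are inaccurate. Does the modified method still nearly terminate in $n$ steps, and are the three implementations still equally good?

Section 2 shows that every run of the modified method is an exact TTR run on a larger quadratic. Section 3 derives a termination bound and shows that the restriction it places on $H_1$ is needed. Section 4 shows that the two cheaper implementations have no such bound. Errors enter only through the $\delta g_k$, and all other arithmetic is exact.

The closest earlier results concern the Lanczos process. Greenbaum, 1989, and Paige, 2010, interpret a perturbed process as an exact one for a larger matrix. There the added eigenvalues may repeat the original ones, and the perturbation is measured against the norm of the matrix. Here the added eigenvalues are all perturbations of $1$, and the perturbation is relative. Our reflections are an oblique form of Sheffield's device, see Björck and Paige, 1992, which Paige also uses. Bounding a Krylov residual by a product of singular values follows Moret, 1997.

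For variable metric methods, the harm done by a badly scaled $H_1$ was noted by Bard, 1968, and by Oren and Luenberger, 1974. Burmeister, 1973, proved $n$-step quadratic convergence with exact line searches, with constants depending on the problem. The explicit superlinear bounds of Rodomanov and Nesterov, 2021, and Jin, Jiang and Mokhtari, 2024, take effect only after order $n\ln\kappa$ steps in the worst case, $\kappa$ being the condition number. They do not reduce to termination on a quadratic. Bourhis et al., 2026, report experiments in which memory makes BFGS more robust than conjugate gradients, but their theorems concern unperturbed recurrences.

## 2. Main Results

A *run of $k$ steps* consists of nonzero steps $\delta x_j$ along nonzero directions $d_j$, together with any vectors $\delta g_j$ satisfying $\delta g_j^T\delta x_j>0$, for $j=1,\dots,k$.

In the modified method $M_{j+1}w_j=0$. The term $\beta_jw_jw_j^T$ therefore affects neither $w_{j+1}$ nor $H_{j+2}^{BFGS}$. This is Nazareth's argument, and it lets us take $\beta_j=0$, so that all $H_j>0$.

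Multiplying a pair $(\delta x_j,\delta g_j)$ by a nonzero number only rescales $w_j$. We replace each pair by a multiple $(s_j,y_j)$ with $y_j^Ts_j=1$. The signs are chosen so that $s_1$ is a positive multiple of $H_1g_1$ and

$$w_j=M_jH_jy_j=b_js_{j+1},\quad b_j>0\qquad(j<k).$$

We write $a_j=y_j^TH_jy_j$ and $b_0=0$.

With arbitrary step lengths the iterates need not approach the minimizer, even on a quadratic. As in Dixon, 1975, one therefore carries a predicted minimizer $z_j$ and a predicted gradient $p_j$:

$$z_1=x_1,\quad p_1=g_1,\quad c_j=s_j^Tp_j,\quad z_{j+1}=z_j-c_js_j,\quad p_{j+1}=p_j-c_jy_j. \tag{2.1}$$

If the gradient changes and the line searches are exact, then $z_j=x_j$ and $p_j=g_j$.

**Lemma 2.1:** At each step of a run of the modified method, $c_j\ne0$ and

$$H_{j+1}p_{j+1}=-c_jw_j. \tag{2.2}$$

In particular, $d_{j+1}$ vanishes if and only if $p_{j+1}=0$.

**Proof:** Suppose that $H_jp_j$ is a nonzero multiple of $s_j$, as it is for $j=1$. Then $c_j\neq0$ because $H_j>0$. Since $s_j^Tp_{j+1}=0$ and $M_js_j=0$,

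$$H_{j+1}p_{j+1}=M_jH_j(p_j-c_jy_j)=-c_jw_j.$$

If there is a further step, this is a nonzero multiple of $s_{j+1}$. ∎

Fix any matrix $A>0$, and let $\psi$ be a quadratic with Hessian $A$ and $\nabla\psi(x_1)=g_1$. Define

$$\|g\|=(g^TA^{-1}g)^{1/2},\qquad \epsilon_j=\|y_j-As_j\|=\frac{\|\delta g_j-A\delta x_j\|}{(\delta g_j^T\delta x_j)^{1/2}},\qquad E=\sum_{j=1}^k\epsilon_j. \tag{2.3}$$

The methods and these quantities are invariant under linear changes of variables. In proofs we may thus take $A=I$. We write $|\cdot|$ for the Euclidean norm.

We regard $R^n$ as the first summand of $R^n\oplus R^k$, and denote the standard basis of the second by $e_1,\dots,e_k$. The product of the $r$ largest singular values of a matrix $X$ is written $\pi_r(X)$. It is the norm of the $r$th exterior power of $X$, so $\pi_r(XY)\le\pi_r(X)\pi_r(Y)$.

**Theorem 2.1:** For every run of $k$ steps of the modified method and every $A>0$, there is a matrix $\hat A>0$ of order $n+k$ with the following properties. Apply the TTR method, with metric $\hat H=H_1\oplus I$ and exact gradient changes, to a quadratic with Hessian $\hat A$ and initial gradient $(g_1,0)$.

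(a) Its first $k$ directions are nonzero multiples of $\hat A$-orthonormal vectors $\hat s_j$ satisfying

$$b_j\hat s_{j+1}=\hat H\hat A\hat s_j-a_j\hat s_j-b_{j-1}\hat s_{j-1}\qquad(j<k).$$

(b) After minimization over these directions, the gradient has $\hat A^{-1}$-norm equal to $\|p_{k+1}\|$.

(c) The eigenvalues $\exp(t_i)$ of $(A\oplus I)^{-1}\hat A$ satisfy $\sum t_i=0$ and $\sum|t_i|\le2\sqrt2E$.

**Proof:** Take $A=I$ and define

$$G_j=I-(s_j-e_j)(y_j-e_j)^T,\qquad G=G_k\cdots G_1,\qquad \hat A=G^TG.$$

Since $(y_j-e_j)^T(s_j-e_j)=2$, we have $G_j^2=I$ and $\det G_j=-1$. The matrix $G_j$ exchanges $s_j$ and $e_j$. Both $G_j$ and $G_j^T$ fix the other $e_i$. For $v\in R^n$,

$$G_jv=M_jv+(y_j^Tv)e_j,\qquad G_j^Tv=M_j^Tv+(s_j^Tv)e_j.$$

Consequently, with $H_j$ extended by zero,

$$G_j(H_j+e_je_j^T)G_j^T=H_{j+1}+w_je_j^T+e_jw_j^T+a_je_je_j^T.$$

Thus the reflection performs the BFGS update and leaves $w_j$ in the new column. By the choice of direction (1.2), the next reflection sends $w_j$ to $b_je_{j+1}$. Induction gives

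$$J:=G\hat HG^T=H_{k+1}+w_ke_k^T+e_kw_k^T+\sum_{j\le k}a_je_je_j^T+\sum_{j<k}b_j(e_je_{j+1}^T+e_{j+1}e_j^T). \tag{2.4}$$

Also $G^{-T}=G_k^T\cdots G_1^T$ and $p_{j+1}=M_j^Tp_j$, so

$$h:=G^{-T}g_1=p_{k+1}+\sum_{j\le k}c_je_j. \tag{2.5}$$

The vector $Jh=GH_1g_1$ is a positive multiple of $Gs_1=e_1$.

Now change variables by $G$ in the enlarged problem. Its Hessian becomes $I$, its metric $J$ and its initial gradient $h$. The first direction is along $e_1$, and (2.4) gives

$$Je_j=b_{j-1}e_{j-1}+a_je_j+b_je_{j+1}\qquad(j<k). \tag{2.6}$$

Hence (1.3) generates directions along $e_1,\dots,e_k$. This proves (a), with $\hat s_j=G^{-1}e_j$. Minimizing over these directions removes the sum in (2.5), which proves (b).

For (c), take a plane containing $s_j-e_j$ and $y_j-e_j$. The matrix $G_j$ preserves it and is the identity on its orthogonal complement. Its singular values are therefore $\gamma_j\ge1$, $1/\gamma_j$, and ones. Computing the Frobenius norm on the plane, we find

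$$\gamma_j+\gamma_j^{-1}=|s_j-e_j|\,|y_j-e_j|\le\tfrac12\left(|s_j-e_j|^2+|y_j-e_j|^2\right)=2+\tfrac12\epsilon_j^2.$$

The left side is at least $2+(\ln\gamma_j)^2$, so $\ln\gamma_j\le\epsilon_j/\sqrt2$. It follows that

$$\pi_r(G),\ \pi_r(G^{-1})\le\exp(E/\sqrt2)\qquad\text{for every } r. \tag{2.7}$$

The positive $t_i$ therefore sum to at most $\sqrt2E$. Since $\det\hat A=1$, (c) follows. ∎

The bound in (c) involves neither $H_1$, nor the condition of $A$, nor the step lengths. No smallness of $E$ was assumed.

## 3. Specialization to Nearly Quadratic Functions

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $H_1A$. Let $\sigma_1\ge\dots\ge\sigma_{n-1}$ be the $n-1$ largest of the numbers $|1-1/\mu_i|$, and put $\sigma_i=0$ for $i\ge n$. Define

$$\Delta=\prod_{i<n}\max(1,\sigma_i).$$

If $H_1\ge\frac12A^{-1}$, then $\Delta=1$, however large $H_1$ may be.

**Theorem 3.1:** For every run of $k$ steps of the modified method there are numbers $\eta_i\ge0$, with $\sum\eta_i\le3E$, such that

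$$\|p_{k+1}\|\le e^{3E}\prod_{i=1}^k(\sigma_i+\eta_i)\,\|g_1\|. \tag{3.1}$$

In particular, if $k=n-1+j$ with $j\ge1$, then

$$\|p_{n+j}\|\le\Delta\,e^{6E}\left(\frac{3E}{j}\right)^j\|g_1\|. \tag{3.2}$$

For every $k$ we also have

$$\|\nabla\psi(z_{k+1})-p_{k+1}\|\le Ee^{E}\|g_1\|. \tag{3.3}$$

**Proof:** Take $A=I$ and keep the notation of the preceding proof. The vector $J^{-1}e_1$ is a multiple of $h$. Multiplying (2.6) by $J^{-1}$ shows inductively that

$$J^{-1}e_i\in\operatorname{span}(h,e_1,\dots,e_{i-1}),\qquad i\le k.$$

Together with (2.5), this gives

$$|p_{k+1}|=|h\wedge e_1\wedge\dots\wedge e_k|=|h\wedge(I-J^{-1})e_1\wedge\dots\wedge(I-J^{-1})e_k|.$$

Put $D=\hat A-\hat H^{-1}$, so that $I-J^{-1}=G^{-T}DG^{-1}$. Let $P$ be the orthogonal projector onto the complement of $g_1$ in $R^{n+k}$. Since $h=G^{-T}g_1$,

$$|p_{k+1}|\le\pi_{k+1}(G^{-1})\,|g_1|\,\pi_k(PDG^{-1}).$$

Let $W$ be obtained from $\hat A$ by raising to $1$ all eigenvalues below $1$. Then $W\ge I$, and $\pi_k(W)\le\exp(\sqrt2E)$ by Theorem 2.1(c). Writing $PDG^{-1}=(PDW^{-1})WG^{-1}$ and using (2.7), we obtain

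$$|p_{k+1}|\le e^{3E}\,\pi_k(PDW^{-1})\,|g_1|. \tag{3.4}$$

Now $PDW^{-1}=X+Y$, where

$$X=P(I-\hat H^{-1})W^{-1},\qquad Y=P(\hat A-I)W^{-1}.$$

The range of $X$ lies in $R^n$ and is orthogonal to $g_1$, so $X$ has rank at most $n-1$. Since $P$ and $W^{-1}$ are contractions, the $i$th singular value of $X$ is at most $\sigma_i$ for every $i$. The singular values of $(\hat A-I)W^{-1}$ are $1-\exp(-|t_i|)\le|t_i|$, so those of $Y$ sum to at most $3E$.

By a theorem of Mirsky, 1960, the absolute differences between the ordered singular values of $X+Y$ and of $X$ sum to at most the sum of the singular values of $Y$. Taking these differences as the $\eta_i$ turns (3.4) into (3.1).

For (3.2), the first $n-1$ factors in (3.1) have product at most $\Delta\prod(1+\eta_i)\le\Delta e^{3E}$. By the inequality of the means, the remaining $j$ factors have product at most $(3E/j)^j$.

Finally, (2.1) gives $\nabla\psi(z_{k+1})-p_{k+1}=\sum c_i(y_i-s_i)$. By (2.5) and (2.7), $|c_i|\le|h|\le e^E|g_1|$. This proves (3.3). ∎

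Suppose that $H_1\ge\frac12A^{-1}$ and that all $\epsilon_i\le\epsilon$. The theorem then has the following consequences.

1. After $n$ steps, or at an earlier stop,
$$\|\nabla\psi(z_{k+1})\|\le4n\epsilon\,e^{6n\epsilon}\|g_1\|.$$

2. The errors need not shrink with the dimension. If $\epsilon\le1/40$ and $j\ge\max(1,40n\epsilon)$, then $E\le j/20$ in (3.2), and so $\|p_{n+j}\|\le4^{-j}\|g_1\|$.

3. Let the $\delta g_i$ be the true gradient changes of a function $f$ with $(1-\tau)A\le\nabla^2f\le(1+\tau)A$, $\tau<1$, on a convex set containing the iterates. Then we may take $\epsilon=\tau/\sqrt{1-\tau}$. With exact line searches the modified method is the ordinary BFGS method, and the bounds on $p_i$ are bounds on $\nabla f(x_i)$.

We next show that the factor $\Delta$ and the power of the error in (3.2) are both needed.

**Theorem 3.2:**

(a) Let $n\ge3$, let the $\mu_i$ be distinct and listed in any order, and suppose that

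$$0<\Gamma<\frac{|\mu_1-\mu_2|}{\mu_1+\mu_2}\prod_{i=3}^n\left|1-\frac1{\mu_i}\right|.$$

There is a $g_1$ such that, for every sufficiently small $\epsilon>0$, some run of the modified method with all $\epsilon_i\le\epsilon$ satisfies $\|p_{n+j}\|\ge\Gamma\epsilon^j\|g_1\|$ for all $j\ge1$.

(b) Fix $k\ge1$, and let $n=3$, $A=I$, $H_1=\operatorname{diag}(1,1,\epsilon^k)$ and $g_1=(1,0,1)^T$. There are runs of the modified method with all $\epsilon_i=\epsilon$ for which $\|p_{k+1}\|\ge1-O(\epsilon)$ as $\epsilon\to0$.

**Proof:** Take $A=I$. For any fixed vector $u$, put $\omega_j=u^Ts_j$. Then (1.1b) gives

$$H_{j+1}u=M_jH_ju+\omega_j(s_j-w_j),\qquad u^Tw_j=y_j^TH_ju-a_j\omega_j. \tag{3.5}$$

In both parts, $s_j$ will be a unit vector orthogonal to $y_j-s_j$.

(a) Choose $g_1$ with a nonzero component along every eigenvector of $H_1$, scaled so that $u_1=H_1g_1$ is a unit vector. Without errors, Nazareth's equivalence with the TTR method shows that $s_j=y_j=u_j$, where $u_1,\dots,u_n$ are the orthonormal Lanczos vectors of $H_1$. In that case $H_{n+1}=I$ and $w_n=0$. In the basis $u_j$, the matrix $H_1$ is a tridiagonal matrix $T$ with diagonal $a_j$ and off-diagonal $b_j$. Below, $a_j$ and $b_j$ denote these error-free values.

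Introduce the single error $y_2=u_2+\epsilon u_1$, keeping $y_j=s_j$ at the other steps $j\le n$. All quantities are smooth in $\epsilon$ near $0$. Apply (3.5) with $u=u_1$. We have $\omega_2=0$, $u_1^Tw_2=\epsilon$ and $H_3u_1=u_1-\epsilon u_2$. For $3\le j\le n$ we have $\omega_j=O(\epsilon)$, and induction gives

$$H_ju_1=u_1-\epsilon u_2-b_{j-1}\omega_{j-1}u_j+O(\epsilon^2),$$

$$u_1^Tw_j=(1-a_j)\omega_j-b_{j-1}\omega_{j-1}+O(\epsilon^2).$$

For $2\le j<n$ we also have $u_1^Tw_j=b_j\omega_{j+1}+O(\epsilon^2)$. We thus obtain the recurrence for tridiagonal determinants. If $T_{3:j}$ is the principal submatrix with indices $3,\dots,j$, then

$$u_1^Tw_j=\epsilon\,\frac{\det(I-T_{3:j})}{b_2\cdots b_{j-1}}+O(\epsilon^2). \tag{3.6}$$

At $\epsilon=0$ we have $|c_n|=|u_n^TH_1^{-1}u_1|=b_1\cdots b_{n-1}/\det T$. By (2.2), therefore,

$$|u_1^Tp_{n+1}|=\epsilon\,\frac{b_1|\det(I-T_{3:n})|}{\mu_1\cdots\mu_n}+O(\epsilon^2). \tag{3.7}$$

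Let $v_1,v_2$ be unit eigenvectors for $\mu_1,\mu_2$, and let $u_1$ approach $(\sqrt{\mu_1}v_1+\sqrt{\mu_2}v_2)/\sqrt{\mu_1+\mu_2}$. Then

$$|g_1|\to\frac1{\sqrt{\mu_1\mu_2}},\qquad b_1\to\frac{|\mu_1-\mu_2|\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2}.$$

The plane of $u_1,u_2$ tends to that of $v_1,v_2$. Since $T_{3:n}$ is the compression of $H_1$ to its orthogonal complement, $\det(I-T_{3:n})\to\prod_{i\ge3}(1-\mu_i)$. We can thus fix $g_1$ so that the coefficient of $\epsilon$ in (3.7) exceeds $\Gamma|g_1|$. This settles $j=1$.

At each later step $i$, take $y_i=s_i\pm\epsilon v$, with $v$ a unit vector orthogonal to $s_i$. For $\epsilon\le1$, one of the signs gives

$$|p_{i+1}|^2\ge|p_i-c_is_i|^2+\epsilon^2c_i^2\ge\epsilon^2|p_i|^2.$$

The run continues by Lemma 2.1, and (a) follows.

(b) Let $u=(0,0,1)^T$. Take $y_j=s_j\pm\epsilon v_j$, where $v_j$ is now a unit vector orthogonal to $s_j$ and $u$. We claim that the signs can be chosen so that, for $j\le k$,

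$$H_j=I-uu^T+O(\epsilon),\qquad H_ju=O(\epsilon^{k+1-j}),\qquad \omega_j=O(\epsilon^{k+1-j}).$$

This holds for $j=1$. Suppose it holds for some $j<k$. Since $v_j^Tw_j=v_j^TH_js_j\pm\epsilon v_j^TH_jv_j$, one sign gives $|w_j|\ge\epsilon/2$ for small $\epsilon$. The last two estimates for $j+1$ then follow from (3.5), because $\omega_{j+1}=u^Tw_j/|w_j|$. The first follows from (1.1b), because $y_j-s_j$ and $\omega_j$ are $O(\epsilon)$.

The $c_j$ are bounded, so $u^Tp_{k+1}=1-\sum_{j\le k}c_j\omega_j=1+O(\epsilon)$. ∎

To see the threshold, let $C(n,\mu)$ be the supremum, over problems with $H_1\ge\mu A^{-1}$, of the upper limit as $\epsilon\to0$ of the worst value of $\|p_{n+1}\|/(\epsilon\|g_1\|)$. In part (a), take $\mu_1=1$, $\mu_2$ large, and the other eigenvalues just above $\mu$. With (3.2), this gives for $n\ge3$

$$C(n,\mu)\le3n\qquad(\mu\ge\tfrac12),$$

$$(1/\mu-1)^{n-2}\le C(n,\mu)\le3n(1/\mu-1)^{n-1}\qquad(0<\mu<\tfrac12).$$

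Part (b) shows that a delay of about $\ln\Delta/\ln(1/\epsilon)$ steps can occur. For that example (3.1) is accurate to two steps, since it gives $p_{k+3}=O(\epsilon)$.

Theorem 3.1 is not a consequence of approximate conjugacy. Let $n\ge4$ and let $T$ have diagonal $4$ and off-diagonal $1$, so that $\Delta=1$. Then (3.6) gives $|s_1^TAs_n|\ge2^{n-3}\epsilon+O(\epsilon^2)$. Conjugacy is lost exponentially fast, while termination remains stable.

## 4. The TTR Method and Limited Memory Updates

The *method with memory $m\ge1$* uses (1.2), but forms the matrix in $w_j$ by applying to $H_1$ only the BFGS updates of indices $\max(1,j-m),\dots,j-1$, as in Nocedal, 1980. That matrix is

$$N_jH_1N_j^T+S_j,\qquad N_j=M_{j-1}\cdots M_{\max(1,j-m)}, \tag{4.1}$$

where $S_j$ depends only on the stored pairs. We keep the definitions (2.1) and (2.3).

If $m\ge n-2$, the first $n$ directions are those of the modified method, so Theorem 3.1 holds for $k\le n$. No smaller memory suffices.

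**Theorem 4.1:** Let $n\ge m+3$. Consider the method with memory $m$, or the TTR method (1.3), for which we set $m=1$.

(a) For any $\epsilon>0$, $\theta<1$ and $k$, there are a problem with $H_1\ge A^{-1}$ and a run of $k$ steps with all $\epsilon_j\le\epsilon$, such that $\|p_j\|$ and $\|\nabla\psi(z_j)\|$ exceed $\theta\|g_1\|$ for all $j\le k+1$.

(b) There is a problem with all $\mu_i\in[1,29]$ for which a single error of sufficiently small size $\epsilon$ gives $\|p_{n+1}\|\ge2^n6^{-m-2}\epsilon\|g_1\|$.

**Proof:** Take $A=I$.

(a) Let $u$ be a unit vector, $V$ its orthogonal complement, and $\Pi$ the orthogonal projector onto $V$. Put $H_1=I+\kappa\Pi$ and $g_1=u+v$, where $0\ne v\in V$ and $\theta|g_1|<1$. Use steps $\delta x_j=d_j/|d_j|$ and gradient changes $\delta g_j=\delta x_j+f_j$. We shall choose arbitrarily small $f_j\in V$, independent of $\kappa$, so that every $d_j/\kappa$ tends to a nonzero vector of $V$ as $\kappa\to\infty$.

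We have $d_1/\kappa\to-v$. Suppose the claim holds up to index $j$, and let all symbols denote their limits. For the method with memory $m$, (4.1) shows that $d_{j+1}/\kappa$ tends to

$$-M_jN_j\Pi N_j^T\delta g_j\in V.$$

Each $M_i$ preserves $V$ and has a one-dimensional kernel. Thus the symmetric matrix $N_j\Pi N_j^T$, which does not depend on $f_j$, has range in $V$ and rank at least $n-1-m\ge2$. The limit vanishes only if this matrix sends $\delta g_j$ to a multiple of $\delta x_j$. That confines $\delta g_j$ to a proper subspace of $V$, which an arbitrarily small $f_j$ avoids.

For the TTR method the limit also lies in $V$. It can vanish only if $\delta g_j\in\operatorname{span}(\delta x_{j-1},\delta x_j)$. This too is a proper subspace, because $\dim V\ge3$.

So as $\kappa\to\infty$, the $c_j$ stay bounded while $u^Ts_j$ and $u^Ty_j$ tend to zero. By (2.1), $u^Tp_j\to1$ and $u^T\nabla\psi(z_j)\to1$. A sufficiently large $\kappa$ proves (a).

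(b) Let $u_1,\dots,u_n$ be the coordinate vectors, and let $T$ be tridiagonal with diagonal $3$ and off-diagonal $1$. Put

$$H_1=T+\kappa u_1u_1^T\quad(0\le\kappa\le24),\qquad g_1=T^{-1}u_1.$$

The eigenvalues of $H_1$ lie in $[1,29]$. Also $|g_1|\le1$ and $|u_n^Tg_1|=1/\det T\ge3^{-n}$. Without errors, and for every $\kappa$, both methods give $s_j=y_j=u_j$ and $c_j=u_j^Tg_1$. The next direction computed from these pairs is $-u_{j+1}$.

Let $l=m+2$. Take $y_l=u_l+\epsilon u_1$ and $y_j=s_j$ otherwise. Write $\nu_j=u_1^Ty_j$, and let a dot denote the derivative at $\epsilon=0$.

For $l\le j<n$, the explicit contribution of $\kappa$ to $-d_{j+1}$ in the two methods is

$$\kappa(y_j^TN_ju_1)M_jN_ju_1\qquad\text{or}\qquad \kappa\nu_j(u_1-\nu_{j-1}s_{j-1}-\nu_js_j).$$

The first pair is no longer stored, so $N_ju_1=u_1-\sum_{i=j-m}^{j-1}\nu_iu_i+O(\epsilon^2)$, with each $\nu_i=O(\epsilon)$. Both expressions therefore equal $\kappa\nu_ju_1+O(\epsilon^2)$. After normalization,

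$$\dot s_{j+1}=\kappa\dot\nu_ju_1+L_j,$$

where $L_j$ is linear in the $\dot s_i,\dot y_i$ with $i\le j$, and its coefficients do not depend on $\kappa$.

The only nonzero derivative of a pair up to index $l$ is $\dot y_l=u_1$. By induction, for $l\le j\le n$, $\dot y_j$ is a polynomial in $\kappa$ with leading term $\kappa^{j-l}u_1$. Since $u_1^Tp_l=0$,

$$u_1^T\dot p_{n+1}=-\sum_{j=l}^n(u_j^Tg_1)\dot\nu_j.$$

This polynomial has degree $n-l\ge1$, and its leading coefficient has modulus at least $3^{-n}$. By Chebyshev's theorem, a monic polynomial of degree $r\ge1$ attains modulus at least $2\cdot6^r$ on $[0,24]$. Hence $|u_1^T\dot p_{n+1}|\ge2\cdot2^n6^{-m-2}$ for some $\kappa$ in this interval, which proves (b). ∎

The term $\kappa u_1u_1^T$ in part (b) is a rank-one term along the coming step, just as $\beta_jw_jw_j^T$ is. The modified method removes it at the first update and never meets it again, by the mechanism behind Powell's theorem. A limited memory method restores it as soon as the first pair is discarded.

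## REFERENCES

Bard, Y. (1968), "On a numerical instability of Davidon-like methods", Mathematics of Computation, 22, 665-666.

Björck, Å. and C.C. Paige (1992), "Loss and recapture of orthogonality in the modified Gram-Schmidt algorithm", SIAM Journal on Matrix Analysis and Applications, 13, 176-190.

Bourhis, J., O. Cordelier, J.-P. Dussault, O. Mouhtal and D. Orban (2026), "Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems", arXiv:2605.23761.

Broyden, C.G. (1970), "The convergence of a class of double-rank minimization algorithms", Journal of the Institute of Mathematics and its Applications, 6, 76-90.

Burmeister, W. (1973), "Die Konvergenzordnung des Fletcher-Powell-Algorithmus", Zeitschrift für Angewandte Mathematik und Mechanik, 53, 693-699.

Dixon, L.C.W. (1972), "Quasi-Newton algorithms generate identical points", Mathematical Programming, 2, 383-387.

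Dixon, L.C.W. (1975), "Conjugate gradient algorithms: quadratic termination without linear searches", Journal of the Institute of Mathematics and its Applications, 15, 9-18.

Greenbaum, A. (1989), "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences", Linear Algebra and its Applications, 113, 7-63.

Jin, Q., R. Jiang and A. Mokhtari (2024), "Non-asymptotic global convergence rates of BFGS with exact line search", arXiv:2404.01267.

Mirsky, L. (1960), "Symmetric gauge functions and unitarily invariant norms", Quarterly Journal of Mathematics, 11, 50-59.

Moret, I. (1997), "A note on the superlinear convergence of GMRES", SIAM Journal on Numerical Analysis, 34, 513-516.

Nazareth, L. (1977), "A conjugate direction algorithm without line searches", Journal of Optimization Theory and Applications, 23, 373-387.

Nazareth, L. (1982), "Analogues of Dixon's and Powell's theorems for unconstrained minimization with inexact line searches", IIASA Working Paper WP-82-100. Journal version: SIAM Journal on Numerical Analysis, 23 (1986), 170-177.

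Nocedal, J. (1980), "Updating quasi-Newton matrices with limited storage", Mathematics of Computation, 35, 773-782.

Oren, S.S. and D.G. Luenberger (1974), "Self-scaling variable metric (SSVM) algorithms, Part I", Management Science, 20, 845-862.

Paige, C.C. (2010), "An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process", SIAM Journal on Matrix Analysis and Applications, 31, 2347-2359.

Powell, M.J.D. (1972), "Unconstrained minimization and extensions for constraints", Report T.P. 495, Atomic Energy Research Establishment, Harwell, England.

Rodomanov, A. and Yu. Nesterov (2021), "New results on superlinear convergence of classical quasi-Newton methods", Journal of Optimization Theory and Applications, 188, 744-769.
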